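# An implicit function theorem for pointwise defined sets in Lebesgue spaces

Claude

*Autonomous unpublished manuscript*

We study smooth equations whose unknown is restricted to a closed, possibly non-convex set defined by pointwise constraints in $L^p$, where $1<p<\infty$ and the measure is σ-finite and non-atomic. Our main result says that metric regularity of such a system is always realized by a continuous solution operator, with any constant larger than the modulus of regularity. The derivative of the equation need not be compact, and nothing is assumed about the geometry of the pointwise sets. This extends the Bartle–Graves theorem to decomposable sets. The statement is false for measures with atoms and for $p=\infty$. It follows that the solution sets of a metrically regular system are uniformly locally contractible, and that such a system is strongly regular whenever some finite-rank perturbation of it is. We also obtain a topological characterization of the strong limiting normal cone. Applications concern complementarity constraints and quasilinear systems with Lipschitz nonlinearities.

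**Keywords:** Bartle–Graves theorem, continuous selection, decomposable set, metric regularity, strong limiting normal cone, strong regularity

**MSC:** 49J53, 47J07, 54C65, 90C33

## 1 Introduction

Many systems in optimal control and mechanics combine a smooth equation with a pointwise restriction. They have the form

$$F(u)=y,\qquad u\in\mathbb K:=\{u\in L^p(\mathfrak m;\mathbb R^q)\mid u(\omega)\in K(\omega)\text{ f.a.a. }\omega\in\Omega\},\tag{1}$$

where $F$ maps into a Banach space and the sets $K(\omega)$ are closed. Complementarity conditions, switching constraints, and graphs of non-smooth material laws all lead to non-convex sets $K(\omega)$.

The basic stability property of (1) is metric regularity. It requires that, for all $u\in\mathbb K$ and $y$ near a reference pair, there is a solution $u'$ of (1) with $\|u'-u\|\le\kappa\|F(u)-y\|$. An implicit function theorem has to provide more, namely a solution which depends continuously on the data. For convex sets, continuity comes for free, see Bartle and Graves [1952], Michael [1956], and Dontchev [2004]. For non-convex sets it does not. The map $a\mapsto a^2/|a|$ of the complex plane is metrically regular, but it has no continuous right inverse near the origin. Continuous solutions of non-smooth equations are therefore usually derived from conditions on a convexified derivative, see Clarke [1976] and Arutyunov et al. [2020].

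Mehlitz and Wachsmuth [2018] showed that a non-atomic measure convexifies the variational geometry of $\mathbb K$: for derivable sets $K(\omega)$, the limiting normal cone is dense in the Clarke normal cone. Subsequent formulas for these cones are given in Mehlitz and Wachsmuth [2019] and Evgeniev and Minkov [2026]. For optimality conditions, this convexification is a loss, and Mehlitz and Wachsmuth asked whether the smaller cone of strong limiting normals can be put to use.

We show that non-atomicity also brings a gain. Let $p\in(1,\infty)$, let $\mathfrak m$ be σ-finite and non-atomic, and let $F$ be continuously differentiable. Our main result, Theorem 3.4, implies that (1) is metrically regular if and only if there is a *continuous* map $\rho$, defined near the reference pair, with

$$\rho(u,y)\in\mathbb K,\qquad F(\rho(u,y))=y,\qquad\|\rho(u,y)-u\|\le\kappa\|F(u)-y\|.$$

Every $\kappa$ above the modulus of regularity is admissible. Thus, a property which is described by unconvexified normals already has the topological consequences known from the convex case. For instance, nearby solutions of the same equation are joined by a path of solutions. This excludes finite branching and gives a Fredholm alternative on arbitrary closed decomposable sets.

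The closest earlier results are the selection theorems of Antosiewicz and Cellina [1975], Fryszkowski [1983], and Bressan and Colombo [1988], and the theorem of Bressan et al. [1991] on fixed point sets of set-valued contractions. They concern maps with decomposable values, whereas the solution sets of (1) are in general neither decomposable nor convex. We borrow from these papers the idea of replacing convex combinations by fine mixtures. The error of such a mixture is small only in the weak topology. This suffices if the derivative of $F$ is compact, but otherwise the error can be as large as the residual one wants to remove. Our remedy is to split each correction into many short steps and to make each new mixing error almost orthogonal to the sum of the previous ones.

Section 2 collects notation and two auxiliary estimates. In Section 3, we prove the implicit function theorem, derive its consequences, and show where it stops being true. Section 4 deals with strong limiting normals and complementarity constraints. In Section 5, we transfer the results to quasilinear systems in Sobolev spaces.

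## 2 Notation and preliminary results

### 2.1 Notation

**Basic notation**

All Banach spaces are real, and products carry the maximum norm. The closed ball of radius $r\in(0,\infty]$ around $z$ is $\mathbb B_r(z)$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathfrak m;\mathbb R^q)$, $p'$ for the conjugate exponent, $\chi_E$ for the characteristic function of a set $E$, and $\operatorname{frac}(t)\in[0,1)$ for the fractional part of $t\in\mathbb R$.

**Variational analysis: normal cones**

Let $M$ be a closed subset of a Banach space $Z$. The Fréchet normal cone $\widehat{\mathcal N}_M(z)$ at $z\in M$ consists of all $\eta\in Z^\star$ with $\langle\eta,z'-z\rangle\le o(\|z'-z\|)$ as $M\ni z'\to z$. The strong limiting normal cone $\mathcal N^S_M(z)$ consists of all norm limits of sequences $\eta_k\in\widehat{\mathcal N}_M(z_k)$ with $M\ni z_k\to z$. In a reflexive space, weak limits give the limiting normal cone $\mathcal N_M(z)$.

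**Variational analysis: regularity**

Let $F\colon Z\to Y$ be a continuous map into a Banach space. We call $F$ *metrically regular on $M$ at $\bar z\in M$* if there are $\kappa,r>0$ such that, for all $z\in M\cap\mathbb B_r(\bar z)$ and $y\in\mathbb B_r(F(\bar z))$, some $z'\in M$ satisfies

$$F(z')=y,\qquad\|z'-z\|\le\kappa\|F(z)-y\|.$$

The infimum of these $\kappa$ is denoted by $\operatorname{reg}(F,M;\bar z)$. Metric regularity is equivalent to the Aubin property of the solution map $y\mapsto M\cap F^{-1}(y)$.

We call $F$ *strongly regular on $M$ at $\bar z$* if, for some open neighborhood $U$ of $\bar z$, it maps $M\cap U$ bijectively onto an open set and the inverse is Lipschitz continuous. Equivalently, $F$ is metrically regular on $M$ at $\bar z$ and injective on a neighborhood of $\bar z$ in $M$.

We use two known facts.

**(R1)** Let $F$ be metrically (strongly) regular on $M$ at $\bar z$ with modulus less than $\kappa$, and let $\tilde F-F$ be Lipschitz near $\bar z$ with constant $\mu<1/\kappa$. Then $\tilde F$ is metrically (strongly) regular on $M$ at $\bar z$ with modulus at most $\kappa/(1-\kappa\mu)$, see [Dontchev and Rockafellar, 2014, Theorems 5E.1 and 5F.1]. In particular, linearizing a strictly differentiable term changes neither the two properties nor the modulus.

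**(R2)** Let $Z$ and $Y$ be Asplund spaces. A bounded linear operator $L\colon Z\to Y$ is metrically regular on $M$ at $\bar z$ if and only if there are $c,r>0$ with

$$\|L^\star y^\star+\eta\|\ge c\|y^\star\|\qquad\forall y^\star\in Y^\star,\ z\in M\cap\mathbb B_r(\bar z),\ \eta\in\widehat{\mathcal N}_M(z),$$

see [Mordukhovich, 2006, Theorems 1.52 and 4.1]. This fact is needed only in Section 4.

### 2.2 Preliminary results

**Oscillating partitions**

Let $(\Omega,\Sigma,\mathfrak m)$ be σ-finite and non-atomic with $\mathfrak m(\Omega)>0$. Then $\mathfrak m$ is equivalent to a non-atomic probability measure, and the latter carries a uniformly distributed random variable. Hence, we can fix a measurable function $\zeta\colon\Omega\to[0,1)$ such that $\mathfrak m(\zeta^{-1}(N))=0$ for every Borel set $N$ of Lebesgue measure zero.

For $s\ge1$ and a possibly empty interval $I=[a,b)\subset[0,1)$, we put

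$$E(s,I):=\{\omega\in\Omega\mid\operatorname{frac}(s\zeta(\omega))\in I\}.$$

The next lemma is a form of the classical chattering argument.

**Lemma 2.1.**

(a) *For every $g\in L^1(\mathfrak m)$, we have*
$$\lim_{s\to\infty}\ \sup_I\Big|\int_{E(s,I)}g\,\mathrm d\mathfrak m-|I|\int_\Omega g\,\mathrm d\mathfrak m\Big|=0.$$

(b) *If $(s_k,a_k,b_k)\to(s,a,b)$, then $\chi_{E(s_k,[a_k,b_k))}\to\chi_{E(s,[a,b))}$ a.e. on $\Omega$.*

*Proof.* The image of the measure $g\,\mathrm d\mathfrak m$ under $\zeta$ has a density $\tilde g\in L^1(0,1)$. The difference in (a) equals

$$\int_0^1\big(\chi_I(\operatorname{frac}(st))-|I|\big)\,\tilde g(t)\,\mathrm dt.$$

Its absolute value is at most $\|\tilde g\|_{L^1(0,1)}$. If $\tilde g$ is the characteristic function of an interval, it is at most $1/s$, since full periods contribute nothing. The density of step functions yields (a).

The convergence in (b) holds whenever $s\zeta(\omega)\notin\{0,a,b\}+\mathbb Z$, and this excludes only a null set. □

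**Sums of almost orthogonal increments**

For $p\in(1,\infty)$, the map $J(e):=|e|^{p-2}e$, with value zero where $e$ vanishes, is continuous from $L^p(\mathfrak m;\mathbb R^q)$ to $L^{p'}(\mathfrak m;\mathbb R^q)$. The following estimate is a deterministic version of a standard martingale inequality in uniformly smooth spaces, cf. Pisier [1975].

**Lemma 2.2.** *For $p\in(1,\infty)$, there are $c_p,\alpha>0$ with the following property. Let $\gamma>0$ and $h_1,\dots,h_n\in L^p(\mathfrak m;\mathbb R^q)$, and put $e_0:=0$, $e_k:=h_1+\dots+h_k$. If*

$$\|h_k\|_p\le\gamma/n,\qquad\langle J(e_{k-1}),h_k\rangle\le\gamma^p/n^2\qquad(k=1,\dots,n),$$

*then $\|e_n\|_p\le c_p\,\gamma\,n^{-\alpha}$.*

*Proof.* By scaling, we may assume $\gamma=1$, so that $\|e_k\|_p\le1$. Let $a,b\in\mathbb R^q$. The remainder $|a+b|^p-|a|^p-p|a|^{p-2}a\cdot b$ is at most $c|b|^p$ if $p\le2$, and at most $c(|a|^{p-2}|b|^2+|b|^p)$ if $p>2$. Here, $c$ depends only on $p$. With $\sigma:=\min\{p,2\}$, integration and Hölder's inequality give

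$$\|e_k\|_p^p\le\|e_{k-1}\|_p^p+p\,n^{-2}+2c\,n^{-\sigma}.$$

Summation yields $\|e_n\|_p^p\le(p+2c)\,n^{1-\sigma}$. □

## 3 Continuous solvability on decomposable sets

The following assumption is in force throughout this section.

**Assumption 3.1.** *The measure space $(\Omega,\Sigma,\mathfrak m)$ is σ-finite and non-atomic with $\mathfrak m(\Omega)>0$, and $p\in(1,\infty)$. The set $\mathbb K\subset L^p(\mathfrak m;\mathbb R^q)$ is non-empty, closed, and decomposable, i.e.,*

$$\chi_Eu+(1-\chi_E)v\in\mathbb K\qquad\forall u,v\in\mathbb K,\ E\in\Sigma.$$

*Moreover, $X$ and $Y$ are arbitrary Banach spaces, and $D\subset X$ is non-empty, closed, and convex. We put*

$$Z:=X\times L^p(\mathfrak m;\mathbb R^q),\qquad\mathbb M:=D\times\mathbb K.$$

The set in (1) is closed and decomposable. The additional variable $x\in D$ accommodates states and the slack variables of convex constraints.

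Our first lemma turns solutions of a linear equation into a continuous family of approximate solutions. The price is an error $h$. It is not small compared with the step, but it is almost annihilated by a prescribed functional.

**Lemma 3.2.** *Let $L\colon Z\to Y$ be bounded and linear, and let $T$ be a metric space. Let*

$$z\colon T\to\mathbb M,\qquad g\colon T\to Y,\qquad\eta\colon T\to L^{p'}(\mathfrak m;\mathbb R^q),\qquad\delta,\varepsilon\colon T\to(0,\infty)$$

*be continuous. Suppose that, for every $t\in T$, some $z'\in\mathbb M$ satisfies $\|z'-z(t)\|<\delta(t)$ and $L(z'-z(t))=g(t)$. Then there are continuous maps $\hat z\colon T\to\mathbb M$ and $h\colon T\to L^p(\mathfrak m;\mathbb R^q)$ such that, everywhere on $T$,*

$$\|\hat z-z\|\le\delta,\qquad\|L(\hat z-z)-g-L(0,h)\|\le\varepsilon,\qquad\|h\|_p\le2\delta,\qquad|\langle\eta,h\rangle|\le\varepsilon.$$

*Proof.* Write $z(t)=(x(t),u(t))$. By continuity and the paracompactness of $T$, there are a locally finite partition of unity $\{\theta_i\}_{i\in\mathcal I}$ and points $z_i=(x_i,u_i)\in\mathbb M$ such that

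$$\theta_i(t)>0\quad\Longrightarrow\quad\|z_i-z(t)\|<\delta(t),\quad\|L(z_i-z(t))-g(t)\|<\varepsilon(t).\tag{2}$$

We order $\mathcal I$ totally and define

$$I_i(t):=\Big[\sum_{j<i}\theta_j(t),\ \sum_{j\le i}\theta_j(t)\Big).$$

For each $t$, finitely many of these intervals are non-empty, and they partition $[0,1)$. Put

$$v(t,s):=\sum_i\chi_{E(s,I_i(t))}\,u_i,\qquad w(t):=\sum_i\theta_i(t)\,u_i.$$

Decomposability gives $v(t,s)\in\mathbb K$. By Lemma 2.1(b), local finiteness, and dominated convergence, $v$ is continuous on $T\times[1,\infty)$.

Let $t_k\to t_0$ and $s_k\to\infty$. Only finitely many indices are active near $t_0$. For these, we apply Lemma 2.1(a) to $|u_i-u(t_0)|^p$ and to $\eta(t_0)\cdot u_i$. Together with the continuity of $u$, $\eta$, and $\theta_i$, this gives

$$\|v(t_k,s_k)-u(t_k)\|_p^p\to\sum_i\theta_i(t_0)\,\|u_i-u(t_0)\|_p^p<\delta(t_0)^p$$

and $\langle\eta(t_k),v(t_k,s_k)-w(t_k)\rangle\to0$. Consequently, every $t_0$ has an open neighborhood $O$ and a threshold $s_O\ge1$ such that

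$$\|v(t,s)-u(t)\|_p<\delta(t),\qquad|\langle\eta(t),v(t,s)-w(t)\rangle|<\varepsilon(t)\tag{3}$$

for all $t\in O$ and $s\ge s_O$.

We combine the thresholds by a second partition of unity, subordinate to these neighborhoods, and obtain a continuous function $s\colon T\to[1,\infty)$. A convex combination is not smaller than its smallest entry. Hence, (3) holds with $s=s(t)$ for every $t\in T$. Now, we set

$$\hat z(t):=\Big(\sum_i\theta_i(t)\,x_i,\ v(t,s(t))\Big),\qquad h(t):=v(t,s(t))-w(t).$$

Since $D$ is convex, we have $\hat z(t)\in\mathbb M$. Moreover, $\hat z-(0,h)=\sum_i\theta_iz_i$ and $\|w-u\|_p<\delta$. The four estimates follow from (2) and (3). □

The next lemma is the key step. It shows that the errors nearly cancel when Lemma 3.2 is applied repeatedly.

**Lemma 3.3.** *Let $L\colon Z\to Y$ be bounded and linear, and let $\bar z\in\mathbb M$, $\kappa_0>0$, and $r\in(0,\infty]$ satisfy*

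$$\forall z\in\mathbb M\cap\mathbb B_r(\bar z)\ \ \forall g\in\mathbb B_r(0)\ \ \exists z'\in\mathbb M:\quad L(z'-z)=g,\quad\|z'-z\|\le\kappa_0\|g\|.\tag{4}$$

*Fix $\kappa_1>\kappa_0$ and $\beta>0$, and put*

$$T:=\{(z,g)\in\mathbb M\times Y\mid\|g\|\le r,\ \|z-\bar z\|+\kappa_1\|g\|\le r\}.$$

*Then there is a continuous map $R\colon T\to\mathbb M$ with*

$$\|R(z,g)-z\|\le\kappa_1\|g\|,\qquad\|L(R(z,g)-z)-g\|\le\beta\|g\|.\tag{5}$$

*Proof.* It suffices to construct $R$ on $T_0:=\{(z,g)\in T\mid g\ne0\}$. Indeed, the first estimate in (5) makes the extension $R(z,0):=z$ continuous.

Choose $n\in\mathbb N$ with $2\kappa_1\|L\|c_pn^{-\alpha}\le\beta/2$, and put $\gamma:=2\kappa_1\|g\|$. Starting from $z_0(z,g):=z$ and $e_0:=0$, we construct continuous maps $z_k\colon T_0\to\mathbb M$ and $e_k\colon T_0\to L^p(\mathfrak m;\mathbb R^q)$ with

$$\|z_k-z\|\le\frac kn\,\kappa_1\|g\|,\qquad k=0,\dots,n.$$

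Let $z_{k-1}$ and $e_{k-1}$ be given. The values of $z_{k-1}$ lie in $\mathbb B_r(\bar z)$. By (4), Lemma 3.2 applies to the map $z_{k-1}$, the right-hand side $g/n$, and

$$\delta:=\frac{\kappa_1\|g\|}n,\qquad\eta:=J(e_{k-1}),\qquad\varepsilon:=\min\Big\{\frac{\beta\|g\|}{2n},\frac{\gamma^p}{n^2}\Big\}.$$

We denote the resulting maps by $z_k$ and $h_k$, and set $e_k:=e_{k-1}+h_k$.

At every point of $T_0$, the increments $h_k$ satisfy the hypotheses of Lemma 2.2. Summing the second estimate of Lemma 3.2 over $k$, we arrive at

$$\|L(z_n-z)-g\|\le\frac\beta2\|g\|+\|L\|\,\|e_n\|_p\le\frac\beta2\|g\|+2\kappa_1\|L\|c_pn^{-\alpha}\|g\|\le\beta\|g\|.$$

Thus, $R:=z_n$ satisfies (5). □

We can now prove the implicit function theorem.

**Theorem 3.4.** *Let $\Pi$ be a metric space, let $F\colon Z\times\Pi\to Y$ be continuous, and let $(\bar z,\bar\pi)\in\mathbb M\times\Pi$ be a zero of $F$. Assume that the partial Fréchet derivative $F_z$ exists near $(\bar z,\bar\pi)$ and is continuous at this point. Assume also that $F(\cdot,\bar\pi)$ is metrically regular on $\mathbb M$ at $\bar z$.*

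*Then, for every $\kappa>\operatorname{reg}(F(\cdot,\bar\pi),\mathbb M;\bar z)$, there are a neighborhood $W$ of $(\bar z,\bar\pi)$ in $\mathbb M\times\Pi$ and a continuous map $\rho\colon W\to\mathbb M$ such that*

$$F(\rho(z,\pi),\pi)=0,\qquad\|\rho(z,\pi)-z\|\le\kappa\|F(z,\pi)\|\qquad\forall(z,\pi)\in W.$$

*Proof.* Choose $\kappa_0<\kappa_1<\kappa$ above the modulus, and $\beta\in(0,1/2)$ with $\kappa_1+2\beta\kappa\le\kappa$. By (R1), the operator $L:=F_z(\bar z,\bar\pi)$ satisfies (4) for all small $r>0$. We fix such an $r$ and a neighborhood $V$ of $\bar\pi$ so that, for all $\pi\in V$, the map $F(\cdot,\pi)-L$ is Lipschitz on $\mathbb B_r(\bar z)$ with constant $\beta/\kappa_1$. Let $R$ be given by Lemma 3.3, and put

$$W:=\{(z,\pi)\in\mathbb M\times V\mid\|F(z,\pi)\|\le r,\ \|z-\bar z\|+\kappa\|F(z,\pi)\|\le r\}.$$

For $(z,\pi)\in W$, the point $z^+:=R(z,-F(z,\pi))$ is well defined and lies in $\mathbb B_r(\bar z)$. From (5), we get

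$$\|F(z^+,\pi)\|\le\|F(z,\pi)+L(z^+-z)\|+\frac\beta{\kappa_1}\|z^+-z\|\le2\beta\|F(z,\pi)\|$$

and, therefore,

$$\|z^+-z\|+\kappa\|F(z^+,\pi)\|\le\kappa\|F(z,\pi)\|.\tag{6}$$

Hence, $(z,\pi)\mapsto(z^+,\pi)$ maps $W$ continuously into itself.

Let $\rho_k$ be the first component of the $k$-th iterate of this map. We have $\|F(\rho_k(z,\pi),\pi)\|\le(2\beta)^kr$ and $\|\rho_{k+1}-\rho_k\|\le\kappa_1(2\beta)^kr$. Since $\mathbb M$ is closed, the maps $\rho_k$ converge uniformly to a continuous map $\rho\colon W\to\mathbb M$, which solves the equation. Summing (6) along the iteration gives the estimate. □

In the remainder of this section, $F\colon Z\to Y$ is continuously Fréchet differentiable and metrically regular on $\mathbb M$ at $\bar z$. We write

$$\bar y:=F(\bar z),\qquad S(y):=\{z\in\mathbb M\mid F(z)=y\},$$

and fix $\kappa>\operatorname{reg}(F,\mathbb M;\bar z)$. Applied to $(z,y)\mapsto F(z)-y$, Theorem 3.4 gives a continuous map near $(\bar z,\bar y)$ with

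$$\rho(z,y)\in S(y),\qquad\|\rho(z,y)-z\|\le\kappa\|F(z)-y\|.\tag{7}$$

Conversely, (7) implies metric regularity, so this hypothesis is necessary. The map $\rho(\bar z,\cdot)$ is a continuous local right inverse of $F$ which is calm at $\bar y$. For $\mathbb K=\{0\}$ and $D=X$, we recover the theorem of Bartle and Graves.

**Corollary 3.5.** *There are $c,r>0$ such that the following statements hold for all $\delta\in(0,r]$.*

(a) *If $z_0\in\mathbb M\cap\mathbb B_r(\bar z)$ and $y=F(z_0)$, then $S(y)\cap\mathbb B_\delta(z_0)$ can be contracted to $z_0$ within $S(y)\cap\mathbb B_{c\delta}(z_0)$.*

(b) *If $N\colon\mathbb M\cap\mathbb B_{\kappa\delta}(\bar z)\to\mathbb B_\delta(0)\subset Y$ is continuous with relatively compact range, then the equation $F(z)=\bar y+N(z)$ has a solution in $\mathbb M\cap\mathbb B_{\kappa\delta}(\bar z)$.*

*Proof.* For $z_0=(x_0,u_0)$ and $z=(x,u)$ in $\mathbb M$ and $t\in[0,1]$, define

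$$\Gamma_{z_0}(z,t):=\big((1-t)x+tx_0,\ \chi_{\{\zeta\ge t\}}u+\chi_{\{\zeta<t\}}u_0\big).$$

This is a continuous contraction of $\mathbb M$ to $z_0$ with $\|\Gamma_{z_0}(z,t)-z_0\|\le\|z-z_0\|$. By (7), the map $\rho(\cdot,y)$ fixes the points of $S(y)$. For small $r$, the homotopy $\rho(\Gamma_{z_0}(z,t),y)$ therefore proves (a) with $c=1+\kappa\ell$, where $\ell$ is a local Lipschitz constant of $F$.

For (b), Schauder's theorem provides a fixed point $y$ of the map $y\mapsto N(\rho(\bar z,\bar y+y))$ on $\mathbb B_\delta(0)$. Then $\rho(\bar z,\bar y+y)$ is a solution. □

If $F$ is linear and (4) holds with $r=\infty$, the iteration in the proof of Theorem 3.4 converges locally uniformly on all of $\mathbb M\times Y$. In this case, every set $S(y)$ is a retract of $\mathbb M$ and, thus, contractible.

Next, we show that solutions cannot split into finitely many branches.

**Theorem 3.6.** *Let $F$ be continuously Fréchet differentiable and metrically regular on $\mathbb M$ at $\bar z$.*

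(a) *Either $F$ is strongly regular on $\mathbb M$ at $\bar z$, or for every neighborhood $U$ of $\bar z$ there is a non-empty open set $O\subset Y$ such that $S(y)\cap U$ contains a non-constant path for all $y\in O$.*

(b) *Suppose that $F+A$ is strongly regular on $\mathbb M$ at $\bar z$ for some bounded linear operator $A\colon Z\to Y$ of finite rank. Then $F$ is strongly regular on $\mathbb M$ at $\bar z$. If $Y$ has the approximation property, it suffices that $A$ is compact.*

*Proof.* If $F$ is not strongly regular, there are distinct points $z_0,z_1\in\mathbb M$ arbitrarily close to $\bar z$ with a common image $y_0$. For such points and all $y$ near $y_0$, the path $t\mapsto\rho(\Gamma_{z_0}(z_1,t),y)$ lies in $S(y)\cap U$. Its endpoints tend to $z_1$ and $z_0$ as $y\to y_0$, so they are distinct for $y$ near $y_0$. This proves (a).

In (b), the compact case reduces to the finite-rank case by approximation and (R1), and we may assume $A\ne0$. Let $F+A$ map $\mathbb M\cap U$ bijectively onto the open set $O'$, with Lipschitz inverse $\sigma$. Suppose that $F$ is not strongly regular, and take $O$ from (a). Fix $y_0\in O$ and consider the finite-dimensional affine space $P:=y_0+A[Z]$. The formula

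$$\varphi(w):=w-A\sigma(w)$$

defines a Lipschitz map from the relatively open set $P\cap O'$ into $P$. By the area formula, see [Evans and Gariepy, 1992, Section 3.3], the set $\varphi^{-1}(y)$ is at most countable for almost all $y\in P$.

On the other hand, for $y\in P$, the map $F+A$ sends $S(y)\cap U$ injectively into $\varphi^{-1}(y)$. Hence, $\varphi^{-1}(y)$ is uncountable for all $y$ in the non-empty, relatively open set $P\cap O$. This is a contradiction. □

Part (b) is a Fredholm alternative: stable existence implies uniqueness. In finite dimensions, such a conclusion depends on the geometry of the constraints. For variational inequalities, it holds over polyhedra by Dontchev and Rockafellar [1996] and over $C^2$-cone reducible sets by Ma and Sun [2025]. The latter paper also shows that it fails over general convex sets. Theorem 3.6 imposes no geometric condition on the sets $K(\omega)$.

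We close the section with an example which marks the limits of Theorem 3.4.

**Example 3.7.** Identify $\mathbb R^2$ with the complex plane and put $Q(a):=a^2/|a|$, $Q(0):=0$. Let $X=\{0\}$, $K(\omega)=\operatorname{gph}Q$, $Y=L^p(\mathfrak m;\mathbb R^2)$, and $F(a,b):=b$. For $a=re^{i\phi}$ and $b'=r'e^{i(2\phi+\psi)}$ with $|\psi|\le\pi$, the point $a':=r'e^{i(\phi+\psi/2)}$ satisfies $Q(a')=b'$ and $|a'-a|\le|b'-Q(a)|$. Thus, $F$ is metrically regular on $\mathbb K$ for every σ-finite measure and every $p\in[1,\infty]$.

Consider a continuous right inverse near $0$ along the loop $y_t:=\varepsilon e^{it}\chi_E$, $t\in[0,2\pi]$, where $0<\mathfrak m(E)<\infty$ and $\varepsilon>0$ is small. Its first component is $\varepsilon e^{it/2}s_t$. Here, $s_t$ takes the values $\pm1$ on $E$ and vanishes elsewhere, $t\mapsto s_t$ is continuous in $L^p$, and $s_{2\pi}=-s_0$. This has the following consequences.

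- If $E$ is an atom or $p=\infty$, then $t\mapsto s_t$ is constant. Hence, no continuous right inverse exists.
- Under Assumption 3.1, no right inverse is Hölder continuous near $0$ with an exponent in $(1/p,1]$. Indeed, $\|s_t-s_{t'}\|_1=2^{1-p}\|s_t-s_{t'}\|_p^p$ would again force $s_t$ to be constant. In particular, $\rho$ cannot be chosen Lipschitz in general.

Finally, $Q$ is even, so $(\pm Q'(1)^\top y^\star,-y^\star)\in\mathcal N^S_{\mathbb K}(0)$ for all $y^\star\in Y^\star$. In the setting of [Mehlitz and Wachsmuth, 2018, Theorem 3.11], averaging gives $(0,-y^\star)\in\mathcal N_{\mathbb K}(0)$. Thus, every $y^\star$ is an abnormal multiplier with respect to the limiting normal cone, and Theorem 3.4 applies nevertheless.

Our proof does not cover $p=1$, since Lemma 2.2 relies on the smoothness of the norm.

## 4 Strong limiting normals and complementarity constraints

We first show that the strong limiting normal cone consists exactly of the obstructions to continuous descent.

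**Theorem 4.1.** *Let $\mathfrak m$, $p$, and $\mathbb K$ satisfy Assumption 3.1, let $f\colon L^p(\mathfrak m;\mathbb R^q)\to\mathbb R$ be continuously Fréchet differentiable, and let $\bar u\in\mathbb K$. Then the following statements are equivalent.*

(i) $-f'(\bar u)\notin\mathcal N^S_{\mathbb K}(\bar u)$.

(ii) *There are $\sigma,\delta>0$ and a continuous map $\mathcal H\colon(\mathbb K\cap\mathbb B_\delta(\bar u))\times[0,\delta]\to\mathbb K$ with*
$$\|\mathcal H(u,t)-u\|_p\le t,\qquad f(\mathcal H(u,t))\le f(u)-\sigma t.$$

*Proof.* Assume (i). Then there is $c>0$ with $\|f'(\bar u)+\eta\|\ge c$ for all Fréchet normals $\eta$ at points near $\bar u$. Consider $F(s,u):=s+f(u)$ on $[0,\infty)\times\mathbb K$ at $(0,\bar u)$. The functionals in (R2) have the form

$$(y^\star+\lambda,\ y^\star f'(\bar u)+\eta),\qquad\lambda\le0.$$

Their norm is at least $1$ for $y^\star=-1$ and at least $c$ for $y^\star=1$. Hence, $F$ is metrically regular by (R1) and (R2). With $\rho$ from (7), the second component of $\rho((0,u),f(u)-t/\kappa)$ satisfies (ii) with $\sigma=1/\kappa$.

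Assume (ii), and let $\eta\in\widehat{\mathcal N}_{\mathbb K}(u)$ with $u\in\mathbb K\cap\mathbb B_\delta(\bar u)$. Then

$$\langle f'(u)+\eta,\mathcal H(u,t)-u\rangle\le-\sigma t+o(t),$$

so $\|f'(u)+\eta\|\ge\sigma$. Passing to norm limits gives (i). □

Statement (ii) says that $\bar u$ is not a critical point of $f|_{\mathbb K}$ in the sense of Degiovanni and Marzocchi [1994]. If the sets $K(\omega)$ are derivable and the Lebesgue spaces are separable, then $\mathcal N^S_{\mathbb K}$ is the pointwise limiting normal cone, see [Mehlitz and Wachsmuth, 2018, Lemma 3.9]. In this case, the critical points of $f|_{\mathbb K}$ are precisely its pointwise M-stationary points.

This has no counterpart in finite dimensions, where the critical point theory of complementarity constraints is governed by C-stationarity, see Jongen et al. [2009]. For example, on

$$\Xi:=\{(a,b)\in\mathbb R^2\mid a\ge0,\ b\le0,\ ab=0\},$$

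the origin is not M-stationary for $f(a,b)=b-a$. However, $f=-|t|$ in the coordinate $t=a+b$, and the intermediate value theorem excludes a continuous descent.

We turn to the full constraint system considered by Mehlitz and Wachsmuth. Let $\mathfrak m$ be as in Assumption 3.1, let $X_0$ and $Y_0$ be Asplund spaces, and let $C\subset Y_0$ be closed and convex. Put

$$\mathbb C:=\{(a,b)\in L^2(\mathfrak m;\mathbb R^q)^2\mid(a_i,b_i)\in\Xi\text{ a.e.},\ i=1,\dots,q\},\qquad\Theta:=C\times\mathbb C,$$

and $Y:=Y_0\times L^2(\mathfrak m;\mathbb R^q)^2$. For a continuously Fréchet differentiable map $\mathcal G=(g,G,H)\colon X_0\to Y$, we consider the perturbed feasible sets

$$\mathcal S(y):=\{x\in X_0\mid\mathcal G(x)-y\in\Theta\}.$$

The set $\mathbb C$ is not sequentially normally compact, see [Mehlitz and Wachsmuth, 2018, Lemma 4.8]. The next result does not need this property.

**Theorem 4.2.** *For $\bar x\in\mathcal S(0)$, the following statements are equivalent.*

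(i) *There is $c>0$ such that*
$$\|g'(\bar x)^\star\lambda+G'(\bar x)^\star\mu+H'(\bar x)^\star\nu\|\ge c\,\|(\lambda,\mu,\nu)\|$$
*for all $w\in\Theta$ near $\mathcal G(\bar x)$ and all $(\lambda,\mu,\nu)\in\widehat{\mathcal N}_\Theta(w)$.*

(ii) *There are $\kappa>0$ and a continuous map $P$, defined near $(\bar x,0)\in X_0\times Y$, with*
$$P(x,y)\in\mathcal S(y),\qquad\|P(x,y)-x\|\le\kappa\operatorname{dist}(\mathcal G(x)-y,\Theta).$$

*Proof.* Consider $F(x,w):=\mathcal G(x)-w$ on $X_0\times\Theta$. This set has the form $D\times\mathbb K$ with $D=X_0\times C$. The functionals in (R2) are $(\mathcal G'(\bar x)^\star y^\star,\eta-y^\star)$ with $\eta\in\widehat{\mathcal N}_\Theta(w)$. The choice $y^\star=\eta$ shows that the estimate in (R2) implies (i). Conversely, (i) yields

$$\|y^\star\|\le\big(1+\|\mathcal G'(\bar x)\|/c\big)\|\eta-y^\star\|+\|\mathcal G'(\bar x)^\star y^\star\|/c.$$

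Hence, (i) is equivalent to the metric regularity of $F$ at $(\bar x,\mathcal G(\bar x))$.

Statement (ii) implies this regularity. Indeed, given $(x,w)$ and $y$, take $x':=P(x,y)$ and $w':=\mathcal G(x')-y$, and use the local Lipschitz continuity of $\mathcal G$.

For the converse, we need a continuous map $\Lambda\colon Y\to\Theta$ with $\|\Lambda(w)-w\|\le c'\operatorname{dist}(w,\Theta)$ for some $c'>0$. For the factor $\mathbb C$, we use the Lipschitz retraction

$$(a,b)\mapsto(\max\{a+b,0\},\min\{a+b,0\}).$$

For the factor $C$, we use the identity on $C$. On $Y_0\setminus C$, we combine, by a partition of unity, points of $C$ which locally realize the distance up to the factor $2$. With $\rho$ from (7), the first component of $\rho\big((x,\Lambda(\mathcal G(x)-y)),y\big)$ has the properties in (ii). □

Again, the finite-dimensional statement is false. On $\Xi^2$, the equation $a_1-b_1-a_2+b_2=y$ reads $|t_1|-|t_2|=y$. It is metrically regular, but for $y>0$ its solution set has two components, and both approach the origin as $y\searrow0$. No continuous map from a connected neighborhood into this set can fix points of both components.

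## 5 Quasilinear systems with Lipschitz nonlinearities

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be open and bounded, and equip $V:=H_0^1(\Omega;\mathbb R^n)$ with the norm $\|\nabla v\|_2$. Let $a\colon\Omega\times\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ be a Carathéodory function with $a(\cdot,0)\in L^2$. We assume that it is Lipschitz in its second argument with a uniform constant $\ell>0$, and we suppress its first argument. For a continuously Fréchet differentiable map $b\colon V\to V^\star$, we consider

$$\Phi(v):=-\operatorname{div}a(\nabla v)+b(v).$$

The graph $\mathbb K:=\{(e,a(e))\mid e\in L^2(\Omega;\mathbb R^{n\times d})\}$ is closed and decomposable. The equation $\Phi(v)=f$ is equivalent to $F(v,e,j)=(f,0)$ on $V\times\mathbb K$, where

$$F(v,e,j):=(-\operatorname{div}j+b(v),\ e-\nabla v).$$

However, metric regularity of $F$ also involves perturbations of the second component, and these need not be gradients. The following weighted form of a theorem of Alberti closes this gap.

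**Lemma 5.1.** *For every $\varepsilon>0$, there is $c_\varepsilon>0$ with the following property. For all $g\in L^2(\Omega;\mathbb R^{n\times d})$ and $\varphi\in V$, there are $w\in V$ and a measurable set $E\subset\Omega$ with*

$$\nabla w=g\ \text{ a.e. on }\Omega\setminus E,\qquad\|\chi_E\nabla\varphi\|_2\le\varepsilon\|\varphi\|,\qquad\|w\|\le c_\varepsilon\|g\|_2.$$

*Proof.* Let $Q\subset\Omega$ be an open cube and $\lambda\in(0,1)$. Applied componentwise, [Alberti, 1991, Theorem 1] provides $w_Q\in H_0^1(Q;\mathbb R^n)$ and $E_Q\subset Q$ with

$$|E_Q|\le\lambda|Q|,\qquad\nabla w_Q=g\ \text{ a.e. on }Q\setminus E_Q,\qquad\|\nabla w_Q\|_{L^2(Q)}\le c\,\lambda^{-1/2}\|g\|_{L^2(Q)},$$

where $c$ depends only on $d$ and $n$.

We may assume $\varepsilon\le1$ and $\|\varphi\|=1$, and we put $\lambda:=\varepsilon^2/3$. Choose a function $\vartheta\ge0$ with $\||\nabla\varphi|^2-\vartheta\|_1\le\lambda$ which is constant on each of finitely many disjoint open cubes in $\Omega$ and vanishes elsewhere. Let $w$ be the sum of the corresponding functions $w_Q$, extended by zero. Let $E$ consist of the sets $E_Q$ and the complement of the cubes. Then $\|w\|\le c\lambda^{-1/2}\|g\|_2$ and

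$$\int_E|\nabla\varphi|^2\le\lambda+\int_E\vartheta\le\lambda+\lambda(1+\lambda)\le\varepsilon^2.\qquad\square$$

**Lemma 5.2.** *If $\Phi$ is metrically regular on $V$ at $\bar v$, then $F$ is metrically regular on $V\times\mathbb K$ at $(\bar v,\nabla\bar v,a(\nabla\bar v))$.*

*Proof.* By (R1), we may assume that $b$ is linear. Let $\kappa>0$ be a constant of regularity for $\Phi$, and put

$$\varepsilon:=\frac1{4\ell\kappa},\qquad\tau:=\frac1{2+8\ell^2\kappa^2},\qquad\Phi_g(v):=-\operatorname{div}a(\nabla v+g)+b(v).$$

Let $(v,g,f)$ be close to $(\bar v,0,\Phi(\bar v))$. Set $\psi:=\Phi_g(v)-f$, and let $\varphi\in V$ be its Riesz representative. Take $w$ and $E$ from Lemma 5.1. Since $c_\varepsilon$ does not depend on $\varphi$, the point $v+w$ is close to $\bar v$. Hence, there is $h\in V$ with

$$\Phi(v+w+h)-\Phi(v+w)=-\tau\psi,\qquad\|h\|\le\kappa\tau\|\psi\|.$$

It follows that $\Phi_g(v+h)-f=(1-\tau)\psi-\operatorname{div}m$, where

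$$m:=\big[a(\nabla v+g+\nabla h)-a(\nabla v+g)\big]-\big[a(\nabla v+\nabla w+\nabla h)-a(\nabla v+\nabla w)\big].$$

The function $m$ vanishes outside $E$ and satisfies $\|m\|_2\le2\ell\kappa\tau\|\psi\|$. Thus,

$$(\psi,-\operatorname{div}m)_{V^\star}=\int_Em\cdot\nabla\varphi\le\frac\tau2\|\psi\|^2,$$

and we obtain

$$\|\Phi_g(v+h)-f\|^2\le\big((1-\tau)^2+\tau+4\ell^2\kappa^2\tau^2\big)\|\psi\|^2=(1-\tau/2)\|\psi\|^2.$$

Each such step multiplies the norm of the residual by at most $1-\tau/4$. Under iteration, the step lengths sum to at most $4\kappa\|\psi\|$. For data sufficiently close to the reference point, the iterates therefore stay in the region where the construction is valid. They converge to some $v'$ with

$$\Phi_g(v')=f,\qquad\|v'-v\|\le4\kappa\|\Phi_g(v)-f\|.$$

Finally, let $z=(v,e,a(e))$ and $(f,g)$ be close to their reference values, and put $z':=(v',\nabla v'+g,a(\nabla v'+g))$. Then $F(z')=(f,g)$. Since $\|\Phi_g(v)-f\|\le(1+\ell)\|F(z)-(f,g)\|$, the distance $\|z'-z\|$ is bounded by a fixed multiple of $\|F(z)-(f,g)\|$. □

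**Theorem 5.3.** *Let $\Phi$ be metrically regular on $V$ at $\bar v$.*

(a) *There are $\kappa>0$ and a continuous map $\rho$, defined near $(\bar v,\Phi(\bar v))\in V\times V^\star$, with*
$$\Phi(\rho(v,f))=f,\qquad\|\rho(v,f)-v\|\le\kappa\|\Phi(v)-f\|.$$

(b) *Suppose in addition that $a(\omega,\cdot)$ is strongly monotone, uniformly in $\omega$, and that $b'(\bar v)$ is compact. Then $\Phi$ is a bi-Lipschitz homeomorphism between neighborhoods of $\bar v$ and $\Phi(\bar v)$.*

*Proof.* By Lemma 5.2 and Theorem 3.4, the map $F$ has a continuous solution operator as in (7). We evaluate it at the point $(v,\nabla v,a(\nabla v))$ with right-hand side $(f,0)$. Its first component proves (a).

For (b), consider the compact operator $A(v,e,j):=(-b'(\bar v)v,0)$ between Hilbert spaces. The derivative of $F+A$ at the reference point is

$$(v,e,j)\mapsto(-\operatorname{div}j,\ e-\nabla v).$$

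By strong monotonicity and Lipschitz continuity, the equation $-\operatorname{div}a(\nabla v+g)=f$ has a unique solution, which depends Lipschitz continuously on $(f,g)$. Hence, this derivative is strongly regular on $V\times\mathbb K$, and so is $F+A$ by (R1). Theorem 3.6(b) shows that $F$ is strongly regular at the reference point. Consequently, $\Phi$ is locally injective. Being metrically regular and locally Lipschitz, it is a local bi-Lipschitz homeomorphism. □

Part (a) requires no ellipticity, and neither part requires differentiability of $a$. The pointwise action of $a$ is essential. In $\mathbb R^2$, the map $Q$ from Example 3.7 is the sum of the strongly monotone Lipschitz map $Q+3I$ and the compact operator $-3I$, and it violates both conclusions.

Obstacle problems are not covered by our argument, since the graph of their normal cone map in $H_0^1(\Omega)\times H^{-1}(\Omega)$ is not decomposable. We do not know whether an analogue of Theorem 3.4 holds for such graphs.
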